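\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\tim}{\mathrm{time}}

\begin{document}
\title{The Memory Requirements of Bernoulli Factories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cP\subset(0,1)$ be a compact interval and let $f:\cP\to(0,1)$ be continuous. A Bernoulli factory turns tosses of a $p$-coin, with $p\in\cP$ unknown, into one toss of an $f(p)$-coin. We ask how many memory states it needs. Consider the dyadic intervals $I$ near which $f$ is not within $\eps$ of a polynomial of a fixed, sufficiently large degree. We show that the number of states needed with probability $1-\eps$, uniformly in $p$, is governed by $\sum|I|^{-1}$, and the number of tosses by $\max|I|^{-2}$. These criteria are necessary and sufficient, up to constants, for all bounds $M(\eps)$ such that $\eps^aM(\eps)$ is nonincreasing, where $a>0$ is arbitrary but fixed. This covers every polynomial tail. The lower bounds allow any auxiliary randomness, while a single deterministic automaton attains both of them. For the doubling function of Nacu and Peres, on an interval around its corner, the optimal tail of the number of states is of order $1/m$. A square summable tail is attainable if and only if $f$ is in the Sobolev space $H^1$.
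\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that $p\in\cP\subseteq(0,1)$ is unknown, that $f$ is a known function, and that one wants to generate an $f(p)$-coin from independent tosses of a $p$-coin. An algorithm that does this is called a Bernoulli factory. If $\cP$ is a compact interval, a nonconstant $f$ has a factory exactly when it is continuous with values in $(0,1)$ (\cite{KO}). The number $N$ of tosses required is well understood. Exponential tails correspond to real analytic functions (\cite{NP}), and polynomial tails to H\"older smoothness and rates of polynomial approximation (\cite{HNP}, \cite{Taylor}).

Much less is known about memory. A direct implementation of the Nacu--Peres algorithm for the doubling function $\min\{2p,1-2\kappa\}$ handles exponentially large sets of binary strings. \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts \cite{LKPR} removed this obstacle by means of reverse time martingales. Their algorithm remembers only the number of tosses, the number of heads and three real numbers. This raises the question of how much has to be remembered. As far as we know, it has been answered only for bounded memory: Mossel and Peres \cite{MP} proved that $f:(0,1)\to(0,1)$ can be simulated by a finite deterministic automaton if and only if it is a rational function over $\mathbb{Q}$. See \cite{PS} for several variables, and \cite{DS} for space bounds when sampling a known distribution. For other functions the memory is an unbounded random variable, and the problem is to find its best possible tail.

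In Section~\ref{sec_theory} we solve this problem for every continuous $f:\cP\to(0,1)$ on a compact interval $\cP\subset(0,1)$, at polynomial and slower rates of decay. We count the states of an automaton and do not charge for its transition table. Collect the dyadic intervals $I$ near which $f$ cannot be approximated within $\eps$ by a polynomial of degree less than $k$, and put
\[
\Phi_k(f,\eps)=\sum|I|^{-1},\qquad\Psi_k(f,\eps)=\max|I|^{-2}.
\]
Let $\eps^aM(\eps)$ be nonincreasing, where $a>0$, and let $k>2/a$. Up to constants, there is a factory that uses at most $M(\eps)$ states with probability $1-\eps$, for all $\eps$ and $p$, if and only if $\Phi_k\leq M$. The same holds for tosses and $\Psi_k$. Moreover, for given $f$ and $a$, one deterministic automaton meets every attainable bound of either kind (Theorem~\ref{thm_main}, Algorithm~\ref{alg_factory}). In this range there is therefore no trade-off between time and memory, and auxiliary randomness saves neither. Informally, a feature of $f$ of width $h$ takes $h^{-2}$ tosses to resolve. The running time is the maximum of this quantity over $\cP$, and the memory is its integral. For polynomial tails the criterion for tosses alone is essentially that of \cite{HNP} and \cite{Taylor}. The criterion for memory and the simultaneous attainment are new.

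Several of our tools come from statistics with finite memory, a subject that goes back to \cite{HC}. Leighton and Rivest \cite{LR} used spanning tree expansions to show that estimating $p$ with $m$ states has mean square error at least of order $1/m$. Berg, Ordentlich and Shayevitz \cite{BOS} attained this order deterministically with a chain of tests. Our tests are random walks in the manner of Wald \cite{Wald}. Exactness comes from correcting residuals repeatedly, as in \cite{KO} and \cite{HNP}. The pairing of a direct with an inverse inequality is standard in rational and nonlinear approximation (\cite{PP}, \cite{CDH}).

We give two groups of applications. In Section~\ref{sec_doubling} we return to the algorithm of \cite{LKPR} and to the doubling function. On an interval around its corner the optimal tail is $1/m$ for the number of states, against $n^{-1/2}$ for the number of tosses. Hence no algorithm that counts its tosses has optimal memory there. In Section~\ref{sec_classes} we show that summability conditions on the memory tail characterize Dini continuity and a scale of Besov spaces that includes $H^1$.

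\section{Simulation with Limited Memory}\label{sec_theory}

Unless stated otherwise, $\cP\subset(0,1)$ is a compact interval of positive length. We write $x=x(p)=\log(p/(1-p))$. Then $x'\geq4$, and each derivative of $x$ is bounded on $\cP$. Constants denoted by $C$ depend only on $\cP$ and on the integer $k\geq1$ introduced below. Constants denoted by $C'$ may also depend on the other fixed data.

An \emph{automaton} has working states $1,2,\dots$ and finitely many terminal states, and it starts in state $1$. In each step it tosses the $p$-coin and draws its next state from a distribution that depends only on the current state and the toss. It is \emph{deterministic} if all these distributions are point masses. Let $N$ be the number of tosses and $S$ the largest working state visited. The automaton is a \emph{factory} for $f$ if its terminal states are the outputs $0$ and $1$ and, for every $p\in\cP$, it stops a.s.\ and outputs $1$ with probability $f(p)$.

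Whatever is carried from one toss to the next, including any clock, must be part of the state. If the memory contents of a program are numbered in order of length, then $\log_2S$ is the number of bits used, up to one bit. As regards tosses the model loses no generality, since the state may be the list of all past tosses. For a factory $\cA$ and $\eps\in(0,1]$ let
\begin{align*}
\mem_{\cA}(\eps)&=\inf\{m\geq1:\ \PP_p(S>m)\leq\eps\ \text{ for all }p\in\cP\},\\
\tim_{\cA}(\eps)&=\inf\{n\geq1:\ \PP_p(N>n)\leq\eps\ \text{ for all }p\in\cP\}.
\end{align*}

For $a>0$, call $M:(0,1]\to[1,\infty)$ \emph{$a$-regular} if $\eps^aM(\eps)$ is nonincreasing. We write $F\preceq M$ if there is $c\in(0,1]$ such that $F(\eps)\leq M(c\eps)$ for all $\eps\in(0,1]$. By regularity this relation also absorbs constant factors in front of $M$. For example, $\mem_{\cA}\preceq\eps^{-1/r}$ means that $\sup_p\PP_p(S>m)=O(m^{-r})$.

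\emph{Dyadic intervals} are the closed intervals obtained from $\cP$ by repeated halving. For such an $I$, let $I^*$ be the set of points of $\cP$ within distance $|I|$ of $I$. For continuous $f$ put
\[
E_k(f,I)=\min_{\deg P<k}\ \max_{I^*}|f-P|,\qquad
\cT_k(f,\eps)=\{\cP\}\cup\{I:\ E_k(f,I)>\eps\},
\]
where $P$ is a polynomial. Note that $E_k(\cdot,I)$ is a seminorm, and that $\cT_k(f,\eps)$ is finite by uniform continuity. Define
\[
\Phi_k(f,\eps)=\sum_{I\in\cT_k(f,\eps)}|I|^{-1},\qquad
\Psi_k(f,\eps)=\max_{I\in\cT_k(f,\eps)}|I|^{-2}.
\]
Both are nonincreasing in $\eps$ and in $k$. There are at most $1/h$ dyadic intervals of length $h$, so
\begin{equation}\label{eq_compare}
\Psi_k^{1/2}\leq\Phi_k\leq\tfrac43\Psi_k.
\end{equation}

\subsection{Lower bounds}

We start with the form of the functions produced by finite automata (cf.\ \cite{LR}, \cite{MP}).

\begin{lemma}\label{lemma_forest}
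Let $R(p)$ be the probability that an automaton with at most $m$ working states stops in a given terminal state. Then $R(p)=A(e^x)/Q(e^x)$ for $p\in(0,1)$, where $A$ and $Q\neq0$ are polynomials of degree at most $m$ with nonnegative coefficients.
\end{lemma}

\begin{proof}
The set of states from which no terminal state can be reached does not depend on $p\in(0,1)$. If it contains state $1$, then $R=0$. Otherwise declare its elements to be further terminal states. A \emph{forest} is a choice of one outgoing transition at each working state that creates no cycle or loop. Its weight is the product of the chosen transition probabilities. By the forest formula for absorption probabilities (\cite{FW}, Chapter~6, Lemma~3.3), $R$ is the weight of the forests in which state $1$ leads to the given terminal state, divided by the weight of all forests. Each transition probability has the form $(1-p)(ue^x+v)$ with $u,v\geq0$, and the powers of $1-p$ cancel.
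\end{proof}

The next lemma says that such a function can vary on a fine scale only in a few places. It is important that the bound is relative to the size of $R$.

\begin{lemma}\label{lemma_inverse}
Let $R$ be as in Lemma~\ref{lemma_forest}, with $R\leq\eta$ on $\cP$. Then
\[
\Phi_k(R,\eps)\leq Cm(\eta/\eps)^{2/k}\qquad\text{for }0<\eps\leq\eta.
\]
\end{lemma}

\begin{proof}
Assume $A\neq0$ and regard $R$ as a function of $x$. Both $\log A(e^x)$ and $\beta(x)=\log Q(e^x)$ are convex with slopes in $[0,m]$. Hence $|(\log R)'|\leq m$ and $\int_{\mathbb{R}}\beta''\leq m$. Let $\mu$ be the measure $\beta''(x)\,dx$ plus an atom of mass $m$ at each endpoint of $x(\cP)$. Its total mass is at most $3m$.

We first show that if $x_0\in x(\cP)$ and $0<h\leq1$, then
\begin{equation}\label{eq_local}
h\,\mu([x_0-2h,x_0+2h])\leq1\quad\Longrightarrow\quad
\Big|\frac{d^kR}{dp^k}\Big|\leq C\eta h^{-k}\ \text{ at }x_0.
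\end{equation}
Let $|x-x_0|\leq h$. If $x\notin x(\cP)$, the interval in (\ref{eq_local}) contains an atom, so $hm\leq1$. In either case $R(x)\leq e\eta$. Write $Q(t)=\sum q_it^i$, and let $K,K'$ be independent with $\PP(K=i)=\PP(K'=i)=q_ie^{ix}/Q(e^x)$. Then
\[
1+h^2\operatorname{Var}K\leq\EE\cosh\big(h(K-K')\big)=e^{\beta(x+h)+\beta(x-h)-2\beta(x)}\leq e^{h\mu([x-h,x+h])}\leq e.
\]
Therefore, for real $y$ with $|y|\leq h/2$,
\[
\frac{|Q(e^{x+\mathrm{i}y})|^2}{Q(e^x)^2}=\EE\cos\big(y(K-K')\big)\geq1-y^2\operatorname{Var}K\geq\frac12.
\]
Also $|A(e^{x+\mathrm{i}y})|\leq A(e^x)$. So $R$ is holomorphic and bounded by $\sqrt2\,e\eta$ on the disc of radius $h/2$ about $x_0$. Cauchy's estimates and the chain rule give (\ref{eq_local}).

Now let $\rho=(\eta/\eps)^{1/k}\geq1$. For a dyadic $I$, let $x_I$ be the value of $x$ at its midpoint and put
\[
h_I=C_1\rho|I|,\qquad U_I=[x_I-3h_I,\,x_I+3h_I].
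\]
If $C_1=C_1(\cP,k)$ is large, then $|x-x_I|\leq h_I$ on $I^*$. By (\ref{eq_local}) and Taylor's formula, $E_k(R,I)\leq C\eta(C_1\rho)^{-k}\leq\eps$ whenever $h_I\leq1$ and $h_I\mu(U_I)\leq1$. The intervals with $h_I>1$, together with $\cP$, contribute at most $C\rho^2$ to $\Phi_k(R,\eps)$.

It remains to sum $|I|^{-1}$ over the finitely many intervals with $h_I\mu(U_I)>1$. Select a shortest one, $I$, and remove from the family every $J$ for which $U_J$ meets $U_I$. A removed $J$ satisfies $|x_J-x_I|\leq6h_J$, so at most $C\rho$ intervals of each length $2^l|I|$, $l\geq0$, are removed. Together they contribute at most
\[
C\rho/|I|\leq C\rho^2/h_I\leq C\rho^2\mu(U_I).
\]
Repeat until the family is empty. The selected sets $U_I$ are disjoint, so the total is at most $C\rho^2m$.
\end{proof}

The counterpart for tosses follows by differentiating the likelihood (cf.\ the moment conditions in \cite{NP}).

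\begin{lemma}\label{lemma_time}
For every factory for $f$, every $n\geq1$ and every dyadic $I$,
\[
E_k(f,I)\leq\sup_{p\in\cP}\PP_p(N>n)+C|I|^k\sup_{p\in\cP}\EE_p(N\wedge n)^{k/2}.
\]
\end{lemma}

\begin{proof}
The function $g(p)=\PP_p(\text{output }1,\ N\leq n)$ is within $\PP_p(N>n)$ of $f(p)$. It is a finite sum, over the strings at which the factory may stop, of nonnegative multiples of the likelihoods $L=p^H(1-p)^{N-H}$. Here $H$ is the number of heads in the string. Let $D_j$ be the number of heads in the first $j$ tosses minus $jp$. The first derivative of $\log L$ is $D_N/(p(1-p))$, and those of orders $2,\dots,k$ are bounded by $CN$. Hence $|L^{(k)}|\leq CL(|D_N|^k+N^{k/2})$, and
\[
|g^{(k)}(p)|\leq C\,\EE_p\big(|D_{N\wedge n}|^k+(N\wedge n)^{k/2}\big)\leq C\,\EE_p(N\wedge n)^{k/2}.
\]
The last step is the Burkholder--Davis--Gundy inequality for the martingale $D$, whose increments are bounded by $1$. Now apply Taylor's formula to $g$.
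\end{proof}

\begin{prop}\label{prop_lower}
Let $\cA$ be a factory for a continuous $f$ on $\cP$, let $M$ be $a$-regular and let $k>2/a$. If $\mem_{\cA}\preceq M$, then $\Phi_k(f,\cdot)\preceq M$. If $\tim_{\cA}\preceq M$, then $\Psi_k(f,\cdot)\preceq M$.
\end{prop}

\begin{proof}
Since $M(c\,\cdot)$ is again $a$-regular, we may assume $\mem_{\cA}\leq M$ for the first claim. Put $m_0=0$, and for $j\geq1$ let
\[
m_j=\lfloor M(2^{-j})\rfloor,\qquad f_j(p)=\PP_p(\text{output }1,\ m_{j-1}<S\leq m_j).
\]
On $\cP$ we have $f_j\leq2^{1-j}$ and $0\leq f-\sum_{j\leq n}f_j\leq2^{-n}$. Stop $\cA$ when it passes $m_j$, and add one bit that records whether it has passed $m_{j-1}$. This shows that Lemma~\ref{lemma_inverse} applies to $f_j$ with $2m_j$ states.

Choose $\gamma>0$ with $2(1+\gamma)/k<a$, and use the tolerance $\eps_j=2^{-n-\gamma(n-j)}$ for $f_j$. Since $2^{-n}+\sum_{j\leq n}\eps_j\leq C'2^{-n}$ and $m_j\leq2^{-a(n-j)}M(2^{-n})$, we get
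\[
\Phi_k(f,C'2^{-n})\leq\sum_{j=1}^n\Phi_k(f_j,\eps_j)\leq C\sum_{j=1}^nm_j2^{2(1+\gamma)(n-j)/k}\leq C'M(2^{-n})
\]
for all $n\geq1$. This proves the first claim.

For the second, assume $\tim_{\cA}\leq M$ and fix $\eps$. For $0<u\leq M(\eps)$ put $\delta=\eps(M(\eps)/u)^{1/a}$. If $\delta\leq1$, then $M(\delta)\leq u$ by regularity. So $\PP_p(N>u)\leq\delta$ in all cases. As $k/2>1/a$, integration gives $\EE_p(N\wedge n)^{k/2}\leq C'\eps M(\eps)^{k/2}$ for $n=\lfloor M(\eps)\rfloor$. By Lemma~\ref{lemma_time}, $E_k(f,I)\leq C'\eps$ whenever $|I|^{-2}\geq M(\eps)$. Hence $\Psi_k(f,C'\eps)\leq CM(\eps)$.
\end{proof}

\subsection{Construction of the factory}

A \emph{module of size $(m,n)$}, where $m,n\geq1$, is a deterministic automaton with at most $m$ working states whose expected number of tosses is at most $n$, for every $p\in\cP$ and from every working state. Markov's inequality gives $\PP_p(N>l\lceil2n\rceil)\leq2^{-l}$, so
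\begin{equation}\label{eq_moment}
\EE_pN^{k/2}\leq Cn^{k/2}.
\end{equation}
If a module is a factory for $R$, then Lemmas~\ref{lemma_inverse} and~\ref{lemma_time} yield
\begin{equation}\label{eq_module}
\Phi_k(R,\eps)\leq Cm\eps^{-2/k},\qquad\Psi_k(R,\eps)\leq Cn\eps^{-2/k}\qquad(0<\eps\leq1).
\end{equation}

Modules can be joined into an acyclic network by identifying terminal states with initial states. The numbers of states add up, and the expected time is at most the largest sum of the time bounds along a path. Fair bits are available through von Neumann's procedure \cite{vN}, which is a module of size $(3,C)$ whose duration is independent of its output. By comparing fair bits with binary digits, a coin whose bias is a multiple of $2^{-l}$ becomes a module of size $(Cl,Cl)$.

Our basic module compares $p$ with a given $c\in\cP$. One could let the $p$-coin play a gambler's ruin game against a $c$-coin, but an accurate $c$-coin would need many states at each position of the walk. Instead we alternate two fixed coins in the right proportion. Fix $\nu$ with $\cP\subseteq[2^{-\nu},1-2^{-\nu}]$ and let $\lambda=\log(2^\nu-1)$, so that $|x|\leq\lambda$ on $\cP$. Choose signs $\sigma_i=\pm1$ with
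\begin{equation}\label{eq_signs}
|\lambda(\sigma_1+\dots+\sigma_i)-i\,x(c)|\leq2\lambda\qquad\text{for all }i.
\end{equation}
It is enough to take the next sign positive exactly when the current discrepancy is nonpositive. Let $\theta_i\in\{2^{-\nu},1-2^{-\nu}\}$ satisfy $x(\theta_i)=\sigma_i\lambda$.

\begin{alg}[parameters $c\in\cP$, $n\geq1$]\label{alg_ladder}~\\
1. set $i:=n$;\\
2. toss the $p$-coin $X$ and a $\theta_i$-coin $X'$, and set $i:=i+X-X'$;\\
3. if $0<i<2n$ GOTO 2;\\
4. output $1$ if $i=2n$, and $0$ otherwise.
\end{alg}

\begin{lemma}\label{lemma_ladder}
Let $s(p)$ be the probability that Algorithm~\ref{alg_ladder} outputs $1$.
\begin{enumerate}
\item[(a)] The algorithm is a module of size $(Cn,Cn^2)$.
\item[(b)] If $p\leq c$ then $s(p)\leq e^{4\lambda-n|p-c|}$, and if $p\geq c$ then $1-s(p)\leq e^{4\lambda-n|p-c|}$.
\item[(c)] Write $s=s_I$ when $c$ is the midpoint of a dyadic $I$ and $n=\lceil1/|I|\rceil$. On $I^*$ we have $s_I'\geq1/(C|I|)$ and $|s_I^{(l)}|\leq C|I|^{-l}$ for $l\leq k$.
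\end{enumerate}
\end{lemma}

\begin{proof}
At position $i$, the ratio of the probabilities of moving down and up is $e^{\sigma_i\lambda-x}$. So the moves form the random walk on the path whose edge $(i,i+1)$ has resistance
\[
r_i=\prod_{l=1}^ie^{\sigma_l\lambda-x}=w_ie^{-iy},\qquad y=x(p)-x(c),
\]
where $e^{-2\lambda}\leq w_i\leq e^{2\lambda}$ by (\ref{eq_signs}). The gambler's ruin formula gives
\begin{equation}\label{eq_ruin}
s=\sum_{i=0}^{n-1}r_i\Big/\sum_{i=0}^{2n-1}r_i.
\end{equation}

From any starting point, the expected number of moves made from $i$ is at most $r_{i-1}^{-1}+r_i^{-1}$ times the effective resistance between $i$ and $\{0,2n\}$ (\cite{LP}, Chapter~2). Bound this resistance by $\sum_{l\geq i}r_l$ if $y\geq0$, and by $\sum_{l<i}r_l$ if $y\leq0$. In both cases the product is at most $4ne^{4\lambda}$. Making one move is a module of size $(C,C)$, and (a) follows.

Part (b) follows from (\ref{eq_ruin}), since $|y|\geq|p-c|$ and $r_{i+n}/r_i$ is within a factor $e^{4\lambda}$ of $e^{-ny}$.

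For (c) put $z=ny$. On $I^*$ we have $|z|\leq C$, $z'\geq4/|I|$ and $|z^{(l)}|\leq C/|I|$ for $1\leq l\leq k$. All $r_i=w_ie^{-zi/n}$ are bounded above and below, and have bounded derivatives in $z$. So the derivatives of (\ref{eq_ruin}) in $z$ are bounded. Finally,
\[
\frac{ds}{dz}=\Big(\sum_ir_i\Big)^{-2}\sum_{i<n\leq l}r_ir_l\,\frac{l-i}{n}\geq\frac1C,
\]
because the numbers $(l-i)/n$ add up to $n^2$.
\end{proof}

The next algorithm improves the precision with which $p$ is located. Let $J$ be dyadic, let $\rho\geq2$ be a power of two and let $\zeta\in(0,1)$. The set $J^*$ is a union of at most $3\rho$ dyadic intervals of length $|J|/\rho$. Denote their endpoints by $c_0<\dots<c_q$, and let $n=\lceil\rho|J|^{-1}\log(3\rho e^{4\lambda}/\zeta)\rceil$.

\begin{alg}[parameters $J,\rho,\zeta$]\label{alg_scan}~\\
1. for $l=1,\dots,q-1$: run Algorithm~\ref{alg_ladder} with parameters $c_l,n$, and if it returns $0$, output $J':=[c_{l-1},c_l]$ and STOP;\\
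2. output $J':=[c_{q-1},c_q]$.
\end{alg}

\begin{lemma}\label{lemma_scan}
Algorithm~\ref{alg_scan} is a module of size
\[
\big(C\rho^2|J|^{-1}\log(\rho/\zeta),\ \ C\rho^3|J|^{-2}\log^2(\rho/\zeta)\big).
\]
If $p\in J^*$, then $p\in(J')^*$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
The size follows from Lemma~\ref{lemma_ladder}(a). By part (b), with probability at least $1-\zeta$ every comparison made at a point $c_l$ with $|p-c_l|\geq|J|/\rho$ is correct. In that case $p$ lies within $|J|/\rho$ of $J'$.
\end{proof}

We can now simulate a function approximately. Let $u:\cP\to[-1,1]$ be continuous, let $0<\delta\leq1/2$ and write $\cT=\cT_k(u,\delta)$. Let $\rho$ be the power of two with $\delta^{-1/k}\leq\rho<2\delta^{-1/k}$. The \emph{successors} of $J\in\cT$ are the dyadic intervals of length $|J|/2$ contained in $J^*$. There are at most six of them. A successor that is not in $\cT$ is an \emph{exit}. Let $d(J)\geq1$ be the largest number of intervals in a chain of successors that starts at $J$ and stays in $\cT$.

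Let $I$ be an exit. There is a polynomial $P$ of degree less than $k$ with $|u-P|\leq\delta$ on $I^*$. Since $|P|\leq2$ there, also $|P^{(l)}|\leq C|I|^{-l}$ on $I^*$. By Lemma~\ref{lemma_ladder}(c), the derivatives of $P\circ s_I^{-1}$ up to order $k$ are bounded by $C$ on $s_I(I^*)$. For a dyadic $I'\subseteq I^*$ of length $|I|/\rho$ with midpoint $c'$, take the Taylor polynomial of $P\circ s_I^{-1}$ of degree $k-1$ at $s_I(c')$. Write it in Bernstein form,
\[
T_{I,I'}(s)=\sum_{i=0}^{k-1}t_i(I,I')\binom{k-1}{i}s^i(1-s)^{k-1-i}.
\]
Then $|t_i(I,I')|\leq B$ for a constant $B=B(\cP,k)\geq1$. For $p\in I^*\cap(I')^*$ we have $|s_I(p)-s_I(c')|\leq C/\rho$, and hence
\begin{equation}\label{eq_taylor}
|u(p)-T_{I,I'}(s_I(p))|\leq\delta+C\rho^{-k}\leq C\delta.
\end{equation}

\begin{alg}[parameters $u,\delta$]\label{alg_approx}~\\
1. set $J:=\cP$;\\
2. while $J\in\cT$, replace $J$ by the output of Algorithm~\ref{alg_scan} with parameters $J,2,\delta2^{-d(J)}$;\\
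3. set $I:=J$, and let $I'$ be the output of Algorithm~\ref{alg_scan} with parameters $I,\rho,\delta$;\\
4. generate $k-1$ independent $s_I(p)$-coins by Algorithm~\ref{alg_ladder}, and let $i$ be their sum;\\
5. output a coin of bias $\frac12(1+t_i(I,I')/B)$, rounded down to $\lceil\log_2(1/\delta)\rceil$ binary places.
\end{alg}

\begin{lemma}\label{lemma_direct}
There is $C_0=C_0(\cP,k)\geq1$ such that Algorithm~\ref{alg_approx} is a module of size
\[
\big(C_0\delta^{-4/k}\Phi_k(u,\delta),\ \ C_0\delta^{-4/k}\Psi_k(u,\delta)\big),
\]
and the probability $R(p)$ that it outputs $1$ satisfies $|u-B(2R-1)|\leq C_0\delta$ on $\cP$.
\end{lemma}

\begin{proof}
Initially $p\in J^*$. The value $d(J)$ decreases strictly during step 2, so the error parameters used in that step add up to at most $\delta$ along any run. By Lemma~\ref{lemma_scan}, with probability at least $1-2\delta$ we have $p\in I^*\cap(I')^*$ after step 3. Let $Y$ be the output. Given $I$ and $I'$, the mean of $B(2Y-1)$ is within $2B\delta$ of $T_{I,I'}(s_I(p))$, and it always lies in $[-B,B]$. The error bound now follows from (\ref{eq_taylor}).

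Write $\Phi=\Phi_k(u,\delta)$ and $\Psi=\Psi_k(u,\delta)$. Step 2 uses one module for each $J\in\cT$, of size
\[
\Big(C\,\frac{d(J)+\log(1/\delta)}{|J|},\ \ C\,\frac{(d(J)+\log(1/\delta))^2}{|J|^2}\Big).
\]
Now $d(J)$ is at most the number of $J'\in\cT$ that can be reached from $J$, counting $J$ itself. Each such $J'$ lies within distance $2|J|$ of $J$. A given $J'$ can thus be reached from at most $C$ intervals of each length $2^l|J'|$, and
\[
\sum_{J\in\cT}\frac{d(J)}{|J|}\leq\sum_{J'\in\cT}\sum_{l\geq0}\frac{C}{2^l|J'|}\leq C\Phi.
\]
So step 2 needs at most $C\Phi\log(1/\delta)$ states. Since $\cT$ contains an interval of length $2^{1-d(J)}|J|$, we have $|J|^{-2}\leq4^{1-d(J)}\Psi$. The time bounds along a run of step 2 therefore add up to at most
\[
C\Psi\sum_{d\geq1}4^{-d}\big(d+\log(1/\delta)\big)^2\leq C\Psi\log^2(1/\delta).
\]

For each exit $I$ we use one module for step 3 and at most $3\rho$ modules for steps 4 and 5. Each of the latter consists of at most $k^2$ copies of Algorithm~\ref{alg_ladder} and $k$ coins of dyadic bias. Altogether these form a module of size
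\[
\big(C\rho^2|I|^{-1}\log(1/\delta),\ \ C\rho^3|I|^{-2}\log^2(1/\delta)\big).
\]
Over the exits, $\sum|I|^{-1}\leq12\Phi$ and $\max|I|^{-2}\leq4\Psi$. It remains to note that $\rho^3\log^2(1/\delta)\leq C\delta^{-4/k}$.
\end{proof}

The last step is to remove the approximation error. Let $f:\cP\to(0,1)$ be continuous. Let $b\geq2$ be a power of two with $|2f-1|\leq1-1/b$, and put $\delta=1/(C_0b)$. We define modules $\cA_j$, with output probabilities $R_j$, together with the residuals
\begin{equation}\label{eq_residual}
u_0=\frac{B(2f-1)}{1-1/b},\qquad u_{j+1}=b\big(u_j-B(2R_j-1)\big).
\end{equation}
Since $|u_0|\leq B$, there is a polynomial $R_0$ in Bernstein form, with dyadic coefficients in $[0,1]$, for which $|u_1|\leq1$ on $\cP$. The module $\cA_0$ counts the heads in a fixed number of tosses and then tosses a coin whose bias is the corresponding coefficient. For $j\geq1$, let $\cA_j$ be Algorithm~\ref{alg_approx} with parameters $u_j,\delta$. Lemma~\ref{lemma_direct} gives $|u_{j+1}|\leq1$, so the recursion can be continued.

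\begin{alg}[order $k$, base $b$]\label{alg_factory}~\\
1. set $j:=0$;\\
2. generate $\log_2b$ fair bits;\\
3. if they are all equal to $1$, set $j:=j+1$ and GOTO 2;\\
4. run $\cA_j$ and return its output.
\end{alg}

Its states are numbered in order of increasing $j$.

\begin{thm}\label{thm_main}
Let $\cP\subset(0,1)$ be a compact interval, let $f:\cP\to(0,1)$ be continuous and let $a>0$. Algorithm~\ref{alg_factory}, with any order $k_0\geq20/a$ and a sufficiently large base, is a deterministic factory $\cA_*$ for $f$ with the following property. For every $a$-regular $M$ and every integer $k>2/a$, these conditions are equivalent:
\begin{enumerate}
\item[(i)] $\mem_{\cA}\preceq M$ for some factory $\cA$ for $f$, deterministic or not;
\item[(ii)] $\Phi_k(f,\cdot)\preceq M$;
\item[(iii)] $\mem_{\cA_*}\preceq M$.
\end{enumerate}
The same equivalence holds, for the same $\cA_*$, with $\tim$ in place of $\mem$ and $\Psi_k$ in place of $\Phi_k$.
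\end{thm}

\begin{proof}
The algorithm selects level $j$ with probability $(1-1/b)b^{-j}$ and stops a.s. By (\ref{eq_residual}),
\begin{equation}\label{eq_expand}
b^{-j}u_j=u_0-B\sum_{i<j}b^{-i}(2R_i-1).
\end{equation}
Letting $j\to\infty$ gives $f=\sum_j(1-1/b)b^{-j}R_j$, so $\cA_*$ is a factory for $f$.

Clearly (iii) implies (i), and (i) implies (ii) for every $k>2/a$ by Proposition~\ref{prop_lower}. It suffices to show that (ii) with $k=k_0$ implies (iii). Indeed, (i) then implies (iii). Also, (ii) for any $k$ implies (ii) for $\max\{k,k_0\}$, and hence (i), by the algorithm of that order. The same reduction applies to time. So let $k=k_0$.

Let $(m_j,n_j)$ be the size of $\cA_j$, as given by Lemma~\ref{lemma_direct} when $j\geq1$. From (\ref{eq_expand}),
\[
E_k(u_j,I)\leq4Bb^jE_k(f,I)+2B\sum_{i<j}b^{j-i}E_k(R_i,I).
\]
Put $c=1/(8BC_0)$. The right side is at most $\delta$ if $E_k(f,I)\leq cb^{-j-1}$ and $E_k(R_i,I)\leq cb^{-3(j-i)}$ for all $i<j$. Therefore
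\[
\cT_k(u_j,\delta)\subseteq\cT_k(f,cb^{-j-1})\cup\bigcup_{i<j}\cT_k(R_i,cb^{-3(j-i)}).
\]
Combining Lemma~\ref{lemma_direct} with (\ref{eq_module}), we obtain for $j\geq1$
\begin{align}
m_j&\leq C_2b^{4/k}\,\Phi_k(f,cb^{-j-1})+C_2\sum_{i<j}b^{10(j-i)/k}m_i,\label{eq_rec_m}\\
n_j&\leq C_2b^{4/k}\,\Psi_k(f,cb^{-j-1})+C_2\sum_{i<j}b^{10(j-i)/k}n_i,\label{eq_rec_n}
\end{align}
where $C_2=C_2(\cP,k)$ does not depend on $b$. Take the base so large that
\begin{equation}\label{eq_base}
C_2\sum_{l\geq1}b^{-al/2}\leq\frac12.
\end{equation}
This choice does not involve $M$.

Suppose that $\Phi_k(f,\eps)\leq M(c'\eps)$ for all $\eps$, and put $M_j=M(c'cb^{-j-1})$. By regularity,
\begin{equation}\label{eq_growth}
1\leq M_i\leq b^{-a(j-i)}M_j\qquad(i\leq j).
\end{equation}
Since $10/k\leq a/2$, induction using (\ref{eq_rec_m}), (\ref{eq_base}) and (\ref{eq_growth}) gives $m_j\leq DM_j$ with $D=\max\{m_0,2C_2b^{4/k}\}$. Levels $0,\dots,j$ thus occupy at most $\sum_{i\leq j}(m_i+C\log b)\leq C'M_j$ states. A higher level is reached with probability $b^{-j-1}$. Hence $\mem_{\cA_*}(b^{-j-1})\leq C'M_j$ for all $j$, and $\mem_{\cA_*}\preceq M$.

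Suppose instead that $\Psi_k(f,\eps)\leq M(c'\eps)$ for all $\eps$. In the same way (\ref{eq_rec_n}) gives $n_j\leq C'M_j$. The time taken by a fair bit is independent of its value. So by (\ref{eq_moment}), given that level $i$ is selected, the mean of $N^{k/2}$ is at most $C'(n_i+i+1)^{k/2}\leq C'M_i^{k/2}$. By Markov's inequality and (\ref{eq_growth}),
\[
\PP_p(N>tM_j)\leq b^{-j-1}+C't^{-k/2}\sum_{i\leq j}b^{-i}b^{-ak(j-i)/2}.
\]
As $ak/2>1$, this is at most $b^{-j}$ for a large $t$ that does not depend on $j$ or $p$. Hence $\tim_{\cA_*}\preceq M$.
\end{proof}

\begin{remark}
Some growth assumption on $M$ is needed. An irrational constant $f$ has a randomized factory with one state, but no finite deterministic one, since in the deterministic case the polynomials of Lemma~\ref{lemma_forest} have integer coefficients. We do not characterize tails that decay faster than every power. The constants in the theorem depend on $f$, and we have not tried to make them small.
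\end{remark}

\begin{remark}
By (\ref{eq_compare}), a bound on either resource controls both. If $\tim_{\cA}\preceq M$ for some factory, then $\cA_*$ has time and memory $\preceq M$. If $\mem_{\cA}\preceq M$ for some factory, however slow, then $\cA_*$ has memory $\preceq M$ and time $\preceq M^2$.
\end{remark}

Every nonincreasing $F:(0,1]\to[1,\infty)$ has the $a$-regular majorant
\begin{equation}\label{eq_majorant}
F^{(a)}(\eps)=\sup_{\eps\leq\delta\leq1}(\delta/\eps)^aF(\delta).
\end{equation}
We use it to state the result for polynomial tails.

\begin{cor}\label{cor_power}
Let $f:\cP\to(0,1)$ be continuous, $r>0$ and $k>2r$. There is a factory for $f$ with $\sup_p\PP_p(S>m)=O(m^{-r})$ if and only if $\Phi_k(f,\eps)=O(\eps^{-1/r})$. The same is true with $o$ in place of $O$. Both statements also hold for $N$ and $\Psi_k$.
\end{cor}

\begin{proof}
Choose $a$ with $2/k<a<1/r$. If $F$ is $O(\eps^{-1/r})$ or $o(\eps^{-1/r})$, then so is $F^{(a)}$. Apply Theorem~\ref{thm_main} with $M=F^{(a)}$, where $F$ is $\mem_{\cA}$, $\Phi_k(f,\cdot)$, $\tim_{\cA}$ or $\Psi_k(f,\cdot)$.
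\end{proof}

\section{Application to the Doubling Function}\label{sec_doubling}

We first record a general bound for existing algorithms, such as the reverse time martingale algorithm of \cite{LKPR}. It needs neither a compact domain nor a regular tail. In return it uses randomized transitions and may be very slow.

\begin{prop}\label{prop_compress}
Let $\cP$ be any subset of $(0,1)$, and suppose that an algorithm simulates $f$ on $\cP$ using $N_0$ tosses. Then there is a factory for $f$ with $\PP_p(S>16n)\leq\PP_p(N_0>n)$ for all $n\geq1$ and $p\in\cP$.
\end{prop}

\begin{proof}
We build levels $n=1,2,4,\dots$. At level $n$ consider three events for the given algorithm: it stops with $n/2<N_0\leq n$ and output $0$, it does so with output $1$, or $N_0>n$. At level $1$ the first two events include $N_0=0$. Index them by $o\in\{0,1,*\}$. Their probabilities have the form
\[
\Pi_o(p)=\sum_{i=0}^nc_{o,i}\,p^i(1-p)^{n-i},\qquad c_{o,i}\geq0,\quad\sum_oc_{o,i}\leq2^n.
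\]

A round at level $n$ runs as follows. Toss until the first tail or the $n$th head, and let $i$ be the number of heads. Choose $o$ with probability $2^{-n}c_{o,i}$, and restart the round with the remaining probability. Forget $i$, keeping only $o$ and the number of tosses in the round. Continue until the round has $n$ tosses, restarting if a head appears. At the end, output $o$ if $o\neq*$, and pass to level $2n$ otherwise.

A round ends with $o$ with probability $2^{-n}\Pi_o(p)$. So the level ends with $o$ with probability $\Pi_o/(\Pi_0+\Pi_1+\Pi_*)$. These conditional probabilities telescope. Hence the output is an $f(p)$-coin, and level $2n$ is reached with probability $\PP_p(N_0>n)$. Level $n$ needs at most $4n$ states, so the levels up to $n$ need at most $8n$. Rounding up to a power of two finishes the proof.
\end{proof}

In the notation of \cite{LKPR}, with $n$ running through the powers of two, the three polynomials are the means of $U_n^*-U_n$, $L_n-L_n^*$ and $U_n-L_n$. Nonnegativity of the coefficients of the first two is the reverse time martingale condition. Together with \cite{NP}, the proposition gives exponential memory tails for real analytic $f:\cP\to(0,1)$ on a compact interval $\cP\subset(0,1)$. When $f$ has an isolated singularity, Theorem~\ref{thm_main} does much better than the proposition.

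\begin{cor}\label{cor_cusp}
Let $p_0$ be an interior point of the compact interval $\cP\subset(0,1)$, and let $\alpha>0$ not be an even integer. Suppose that $f(p)=P(p)+c|p-p_0|^\alpha$ maps $\cP$ into $(0,1)$, where $P$ is a polynomial and $c\neq0$. Then $f$ has a deterministic factory with
\[
\sup_p\PP_p(S>m)=O(m^{-\alpha})\qquad\text{and}\qquad\sup_p\PP_p(N>n)=O(n^{-\alpha/2}).
\]
For no factory can either $O$ be replaced by $o$.
\end{cor}

\begin{proof}
Take $k>\max\{2\alpha,\deg P\}$. If $I$ has length $h$ and distance $\Delta$ from $p_0$, then $E_k(f,I)\leq C'h^\alpha(1+\Delta/h)^{\alpha-k}$. This is immediate for $\Delta\leq2h$, and follows from Taylor's formula otherwise. So all intervals in $\cT_k(f,\eps)$ have length at least $\eps^{1/\alpha}/C'$, and at most $C'(h^\alpha/\eps)^{1/(k-\alpha)}$ of them have length $h$. Since $\alpha/(k-\alpha)<1$, summing over $h$ gives $\Phi_k=O(\eps^{-1/\alpha})$. Also $\Psi_k=O(\eps^{-2/\alpha})$.

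If $I$ is short and contains $p_0$, then $I^*\supseteq[p_0-h,p_0+h]$. As $|t|^\alpha$ is not a polynomial on $[-1,1]$, scaling gives $E_k(f,I)\geq h^\alpha/C'$. Both orders are therefore exact. Apply Theorem~\ref{thm_main} with $a=1/\alpha$, and Corollary~\ref{cor_power}.
\end{proof}

The doubling function is the case $\alpha=1$, because
\[
\min\{2p,1-2\kappa\}=p+p_0-|p-p_0|,\qquad p_0=\tfrac12-\kappa.
\]
Fix $\kappa\in(0,1/2)$ and a compact interval $\cP\subset(0,1)$ with $p_0$ in its interior. With probability $1-\eps$, Algorithm~\ref{alg_factory} uses $\log_2(1/\eps)+O(1)$ bits and $O(\eps^{-2})$ tosses, and both bounds are optimal in the sense of Corollary~\ref{cor_cusp}. An algorithm that keeps a count of its tosses, as those of \cite{NP} and \cite{LKPR} do, never repeats a state. It has $S\geq N$, so its memory tail cannot be $o(m^{-1/2})$ uniformly in $p$, whereas the optimal order is $1/m$.

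\section{Application to Classes of Smooth Functions}\label{sec_classes}

Throughout this section $\cP\subset(0,1)$ is a compact interval and $f:\cP\to(0,1)$ is continuous. For a given factory write $T(m)=\sup_p\PP_p(S>m)$.

If $f$ is in the H\"older class $C^\alpha$ and $k>\alpha$, then $E_k(f,I)=O(|I|^\alpha)$, and one deterministic factory has both tails of order at most $m^{-\alpha/2}$. If $E_k(f,I)$ is of exact order $|I|^\alpha$ for all $I$, then $\alpha/2$ is also the optimal exponent for memory. This case and Corollary~\ref{cor_cusp} realize the two extremes of (\ref{eq_compare}).

Intermediate exponents occur too. Let $f$ be the Cantor function, rescaled to map $\cP$ onto $[1/3,2/3]$, and let $\alpha=\log2/\log3$. Then $E_k(f,I)=O(|I|^\alpha)$, and $E_k(f,I)=0$ unless $I^*$ meets the Cantor set. If $I$ itself meets this set, self-similarity gives the matching lower bound. The number of such intervals of length $h$ is of order $h^{-\alpha}$. So $\Phi_k$ is of order $\eps^{-(1+\alpha)/\alpha}$ and $\Psi_k$ is of order $\eps^{-2/\alpha}$. The optimal tail exponent is $\log2/\log6$ for memory and $\log2/\log9$ for tosses.

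Next we determine when the number of bits is dominated in distribution, uniformly in $p$, by an integrable random variable. Let $\omega$ be the modulus of continuity of $f$.

\begin{cor}\label{cor_dini}
There is a factory for $f$ with $\sum_jT(2^j)<\infty$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.
\end{cor}

\begin{proof}
We have $T(m)>\eps$ exactly when $m<\mem_{\cA}(\eps)$. So the sum is finite if and only if $\log\mem_{\cA}$ is integrable on $(0,1)$. Apply Theorem~\ref{thm_main} with $a=3$ and $k=1$, taking for $M$ the functions $\eps^{-3}\mem_{\cA}(\eps)$ and $\eps^{-3}\Phi_1(f,\eps)$. It shows that such a factory exists if and only if $\log\Phi_1(f,\cdot)$ is integrable. By (\ref{eq_compare}) we may replace $\Phi_1$ by $\Psi_1$.

Let $e_l$ be the maximum of $E_1(f,I)$ over the dyadic intervals of length $h_l=2^{-l}|\cP|$. This sequence is nonincreasing, so $\log_4(|\cP|^2\Psi_1(f,\eps))$ is the number of $l\geq1$ with $e_l>\eps$. Its integral is $\sum_{l\geq1}e_l$. Finally, $\omega(h_l)/2\leq e_l\leq\omega(3h_l)$.
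\end{proof}

Our last result identifies the function spaces that belong to memory. We use the description of Besov spaces by local polynomial approximation (\cite{Triebel}, Sections~3.5 and~5.2) in its dyadic form. If $0<\tau<\infty$, $s>1/\tau$ and $k>s$, then a continuous $f$ is in $B^s_{\tau,\tau}(\cP)$ if and only if $\sum_I|I|^{1-s\tau}E_k(f,I)^\tau<\infty$, the sum running over all dyadic intervals.

\begin{thm}\label{thm_besov}
Let $\cP\subset(0,1)$ be a compact interval, let $f:\cP\to(0,1)$ be continuous and let $0<\tau<\infty$. There is a factory for $f$ with
\[
\sum_{m\geq1}\Big(\sup_{p\in\cP}\PP_p(S>m)\Big)^\tau<\infty
\]
if and only if $f\in B^{2/\tau}_{\tau,\tau}(\cP)$. The factory can be taken deterministic.
\end{thm}

\begin{proof}
Choose $a\in(0,\tau)$ and $k>2/a$. For nonincreasing $F\geq1$ put $\|F\|=\int_0^1F(\eps)\,\tau\eps^{\tau-1}d\eps$. By Fubini's theorem,
\[
\|\mem_{\cA}\|=1+\sum_{m\geq1}T(m)^\tau,\qquad
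\|\Phi_k(f,\cdot)\|=\frac1{|\cP|}+\sum_{I\neq\cP}\frac{E_k(f,I)^\tau}{|I|}.
\]
The second expression is finite exactly when $f\in B^{2/\tau}_{\tau,\tau}(\cP)$.

Now $\|F\|$ is finite if and only if $\sum_j2^{-j\tau}F(2^{-j})$ is. The majorant (\ref{eq_majorant}) satisfies
\[
F^{(a)}(2^{-j})\leq2^a\sum_{i=0}^j2^{a(j-i)}F(2^{-i}).
\]
Since $a<\tau$, it follows that $\|F\|<\infty$ implies $\|F^{(a)}(c\,\cdot)\|<\infty$ for every $c\in(0,1]$. Apply Theorem~\ref{thm_main} with $M=F^{(a)}$, first for $F=\mem_{\cA}$ and then for $F=\Phi_k(f,\cdot)$.
\end{proof}

For $\tau=2$ the space is $B^1_{2,2}=H^1$. Thus $f$ can be simulated on $\cP$ with a square summable memory tail if and only if it is absolutely continuous and $\int_{\cP}f'(p)^2\,dp<\infty$.

\end{document}
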